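# Optimal refinements of Jensen's inequality through abstract convexity: A dichotomy for relatively smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $h$ be a $C^4$ function with positive definite Hessian on an open convex set $\Omega\subset\mathbb R^d$, and suppose that every affine perturbation of $h$ that is bounded below attains its minimum. Convex functions that are abstract concave with respect to these perturbations satisfy a two-point inequality, which leads to a refinement of Jensen's inequality in terms of gradients. We prove a dichotomy. If the inverse Hessian of $h$ satisfies a Ma–Trudinger–Wang convexity condition, then the two-point inequality characterizes the values and gradients of such functions, and the refinement is best possible. Otherwise the refinement is not always best possible, and no conditions on a bounded number of points characterize the class. We also show that $\Omega$ carries a function $h$ of the first kind exactly when it is affinely equivalent to a product of a simplex, an orthant and a vector space.

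**Keywords:** Jensen inequality; abstract convexity; refinement; relative smoothness; interpolation; Ma–Trudinger–Wang condition

**Mathematics Subject Classification:** 26B25, 26D15, 52A41, 90C25

## 1. Introduction

Let $f$ be convex on a convex set $\Omega\subset\mathbb R^d$, let $x_1,\dots,x_n\in\Omega$, and let $a_1,\dots,a_n$ be positive weights with sum $1$. Jensen's inequality says that the gap
$$w_0(f):=\sum_{i=1}^n a_if(x_i)-f(x_0),\qquad x_0:=\sum_{i=1}^na_ix_i,$$
is nonnegative. A refinement replaces zero by a larger quantity computed from further information on $f$.

Abstract convexity represents functions as envelopes of elementary functions [16], and it is a source of such refinements. Rubinov and Wu [17] showed that an infimum of suitable quadratics exceeds its minimum value by a multiple of its squared gradient. R. Tinaztepe and G. Tinaztepe [21] applied this to the Jensen gap and bounded it from below by differences of derivatives. They point out that well-behaved elementary classes are rare, and that numerical tests cannot rank competing refinements. They also propose studying other abstract convex structures. This leads to two questions. What is the best refinement that can be computed from the points, weights and gradients? And for which elementary classes does the method capture all valid inequalities?

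We study these questions for the classes $H=\{h+\text{affine}\}$, where $h$ is a kernel in the sense of Definition 1. This means that $h$ is $C^4$ with positive definite Hessian, and that the members of $H$ which are bounded below attain their minima. The convex $H$-concave functions form a class $\mathcal F_h$, known in optimization as the convex functions that are smooth relative to $h$ [4, 13].

Comparing an elementary majorant with an affine minorant gives an inequality between two points, and chains of these inequalities give a lower bound $w_*$ for the gap. Theorem 5 shows that there are only two cases. If $x\mapsto\langle\nabla^2h(x)^{-1}\xi,\xi\rangle$ is convex in the directions orthogonal to $\xi$, for every $\xi$, then the two-point inequalities are exact interpolation conditions for $\mathcal F_h$, and $w_*$ is optimal. If not, then $w_*$ is not always optimal. Moreover, for every $k$ there are finite data that no member of $\mathcal F_h$ interpolates, although any $k$ of them can be interpolated.

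The first case includes Burg's entropy and the entropy on a simplex. For $d\ge2$, the second includes every strongly convex nonquadratic kernel on $\mathbb R^d$, and every kernel on a ball, a cube or a cone of positive definite matrices.

The closest earlier results are the following. For quadratic $h$, the interpolation theorem is due to Taylor, Hendrickx and Glineur [19] and to Azagra and Mudarra [3]. Dragomir, Taylor, d'Aspremont and Bolte [7] treated the problem in which the kernel is also free, and Dragomir [5] treated Shannon's entropy as a fixed kernel. The two-point inequality for general kernels is due to Dragomir, Even and Hendrikx [6]; see also [20]. Laude, Themelis and Patrinos [11] showed by examples that envelope properties of quadratics can fail for other kernels. Drori [9] showed that the quadratic two-point inequality can fail on a subdomain. Drake [8] studied a different finiteness problem, in which only values are given and a loss in the constants is allowed.

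Our condition is the weak form of the Ma–Trudinger–Wang condition [14] for the cost $-h^*(p-y)$. The envelope lemma behind its sufficiency is a conjugate form of Loeper's maximum principle [12], and is related to the theory of generating sets [10]. We prove it with the harmonic mean estimate of Alvarez, Lasry and Lions [1], and we use the envelope as in [2]. To our knowledge, the characterization of the kernels, the failure for every $k$, and the classification of the domains are new.

Section 2 collects the definitions and known facts. Section 3 contains the theorems and their proofs, and Section 4 gives examples.

## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is nonempty, open and convex, and $|\cdot|$ is the Euclidean norm. We write $\mathbb D(R)$ for the closed disc in $\mathbb R^2$ with center $0$ and radius $R$.

**Definition 1.** Let $h\in C^4(\Omega)$ have positive definite Hessian, and put
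$$H=\{h+\langle l,\cdot\rangle+c:\ l\in\mathbb R^d,\ c\in\mathbb R\}.$$
We call $h$ a *kernel* if every member of $H$ that is bounded below attains its minimum in $\Omega$. A function is *$H$-concave* if it is the infimum of a subfamily of $H$. The class of convex $H$-concave functions $f:\Omega\to\mathbb R$ is denoted by $\mathcal F_h$.

Thus $f\in\mathcal F_h$ if and only if $f$ and $h-f$ are convex. Both functions are then $C^1$, because their sum is differentiable. For $h=\frac M2|x|^2$ on $\mathbb R^d$, we obtain the convex functions with $M$-Lipschitz gradient.

The conjugate $h^*(p)=\sup_{x\in\Omega}(\langle p,x\rangle-h(x))$ of a kernel is finite exactly on the open set $\nabla h(\Omega)$, where $\nabla h^*=(\nabla h)^{-1}$. We use the notation
$$D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle,\qquad B(x)=\nabla^2h(x)^{-1},\qquad b_\xi(x)=\langle B(x)\xi,\xi\rangle,$$
$$Q(x,p)=\sup_{z\in\Omega}\big(\langle p,z-x\rangle-D_h(z,x)\big)=h^*(\nabla h(x)+p)-h^*(\nabla h(x))-\langle p,x\rangle\ge0 .$$

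A *jet* is a triple $(x,y,g)\in\Omega\times\mathbb R\times\mathbb R^d$. A family of jets $(x_i,y_i,g_i)$ is *interpolable* if some $f\in\mathcal F_h$ satisfies $f(x_i)=y_i$ and $\nabla f(x_i)=g_i$ for all $i$. Put
$$\ell_i=y_i+\langle g_i,\cdot-x_i\rangle,\qquad q_i=\ell_i+D_h(\cdot,x_i)\in H.$$
Applying the tangent plane inequality to $f$ and to $h-f$, we see that $f\in\mathcal F_h$ has the $i$th jet if and only if
$$\ell_i\le f\le q_i\quad\text{on }\Omega.\tag{2.1}$$

**Proposition 2.** [6] Every interpolable family satisfies
$$y_i-y_j\ge c_{ji}:=\langle g_j,x_i-x_j\rangle+Q(x_i,g_j-g_i)\quad\text{for all }i,j.\tag{2.2}$$

Indeed, $\inf_\Omega(q_i-\ell_j)=y_i-y_j-c_{ji}$, so (2.2) says precisely that $\ell_j\le q_i$. For $h=\frac M2|x|^2$ on $\mathbb R^d$ we have $Q(x,p)=|p|^2/(2M)$. The case $g_j=0$ is then the estimate at a global minimum that underlies [17, 21].

**Theorem 3.** [3, 19] For $h=\frac12|x|^2$ on $\mathbb R^d$, every family of jets satisfying (2.2), finite or infinite, is interpolable.

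## 3. Main results

We first state the refinement. It combines (2.2) with Rockafellar's use of chains to recover a convex function from its subgradients [15, Section 24].

**Theorem 4.** Let $h$ be a kernel and $f\in\mathcal F_h$. Take points and weights as in Section 1, and put $g_i=\nabla f(x_i)$ for $0\le i\le n$. Let $m_i$ be the supremum of $c_{i_0i_1}+\dots+c_{i_{p-1}i_p}$ over all chains $0=i_0,i_1,\dots,i_p=i$ in $\{0,\dots,n\}$. Then
$$w_0(f)\ \ge\ w_*:=\sum_{i=1}^na_im_i\ \ge\ w:=\sum_{i=1}^na_iQ(x_i,g_0-g_i).\tag{3.1}$$

*Proof.* Summing (2.2) along chains gives $f(x_i)-f(x_0)\ge m_i\ge c_{0i}$. Multiply by $a_i$, add, and use $\sum a_i(x_i-x_0)=0$. □

**Theorem 5.** For a kernel $h$ on $\Omega\subset\mathbb R^d$, the following statements are equivalent.

1. For every $\xi\in\mathbb R^d$,
$$b_\xi\text{ is convex on each segment in }\Omega\text{ orthogonal to }\xi.\tag{C}$$
2. Every family of jets satisfying (2.2) is interpolable.
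3. There is an integer $k$ such that a finite family of jets is interpolable whenever all its subfamilies with at most $k$ members are interpolable.
4. For all $f\in\mathcal F_h$ and all points and weights,
$$w_*=\inf\{w_0(F):F\in\mathcal F_h,\ \nabla F(x_i)=\nabla f(x_i)\text{ for }0\le i\le n\}.$$

When these statements hold, the infimum in (4) is attained.

The proof uses four lemmas. The first gives the sufficiency of (C).

**Lemma 6.** Assume (C). Let $q_1,\dots,q_n\in H$ have a common affine minorant, and let $F$ be the supremum of all such minorants. Then $F\in\mathcal F_h$.

*Proof.* The function $F$ is convex and finite on $\Omega$. It is the conjugate of $G=\max_iq_i^*$, whose domain is open. Fix $x\in\Omega$ and $p\in\partial F(x)$. Then $x\in\partial G(p)$, so
$$x=\sum\lambda_iz_i,\qquad z_i=\nabla q_i^*(p)\in\Omega,\qquad \lambda_i>0,\qquad\sum\lambda_i=1,$$
where $i$ runs over some of the indices with $q_i^*(p)=G(p)$. The affine function $\ell=\langle p,\cdot\rangle-G(p)$ satisfies $\ell(x)=F(x)$, and $q_i-\ell=D_h(\cdot,z_i)$ for these indices.

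Put $\bar B=\sum\lambda_iB(z_i)$ and $V=\{\sum\mu_iz_i:\sum\mu_i=0\}$. Since $\bar B$ is positive definite, each $e\in\mathbb R^d$ can be written as $e=\bar B\xi+\sum\mu_iz_i$ with $\xi\perp V$ and $\sum\mu_i=0$. For small $|t|$,
$$x+te=\sum(\lambda_i+t\mu_i)\Big(z_i+\frac{t\lambda_i}{\lambda_i+t\mu_i}B(z_i)\xi\Big).$$
Convexity of $F$ and the inequalities $F\le q_i$ give
$$(F-\ell)(x+te)\le\tfrac12\beta t^2+o(t^2),\qquad\beta:=\langle\bar B\xi,\xi\rangle=\langle e,\xi\rangle.$$
The points $z_i$ lie in $x+V$, so (C) gives $b_\xi(x)\le\beta$. By the Cauchy–Schwarz inequality,
$$\beta^2\le\langle\nabla^2h(x)e,e\rangle\, b_\xi(x)\le\langle\nabla^2h(x)e,e\rangle\,\beta .$$
Hence $\beta\le\langle\nabla^2h(x)e,e\rangle$. The continuous function $h-F$ therefore has a nonnegative lower symmetric second derivative at every point and in every direction. By Schwarz's criterion, it is convex. □

When (C) fails, we shall find a planar model inside $\mathcal F_h$ at small scales. For a function $\varphi(s,t)$, write
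$$\mathcal L_1\varphi=\varphi_{ss},\qquad\mathcal L_2\varphi=2s^2-\varphi_{tt}.$$
A function $\varphi\in C^\infty(\mathbb R^2)$ is *strict* on a set if both expressions are positive there. A $C^1$ function $\varphi$ is *$\sigma$-admissible* on a disc if, on that disc, $\varphi+\sigma s^2$ is convex in $s$ and $s^2t^2-\varphi+\sigma t^2$ is convex in $t$.

The obstruction to (3) travels along a staircase. For $j\in\mathbb Z$, put
$$A_j=(j,j),\qquad C_j=(j+1,j),\qquad L_j=(j-\tfrac14,j),\qquad T_j=(j,j+\tfrac14).$$
The horizontal segments $\Gamma_j=[L_j,C_j]$ and the vertical segments $\Gamma'_j=[C_{j-1},T_j]$ meet only at the points $A_j$ and $C_j$. Moreover,
$$A_j=\tfrac45L_j+\tfrac15C_j=\tfrac45T_j+\tfrac15C_{j-1}.\tag{3.2}$$

**Lemma 7.** There is $\varphi^\circ\in C^\infty(\mathbb R^2)$ such that $\psi=\mathcal L_1\varphi^\circ$ and $\omega=\mathcal L_2\varphi^\circ$ are nonnegative, with zero sets $\bigcup\Gamma_j$ and $\bigcup\Gamma'_j$, respectively.

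*Proof.* Choose a smooth $\zeta:\mathbb R\to[0,1]$, supported in $(-0.35,0.1)$, with $\{\zeta=1\}=[-\frac14,0]$. Choose a smooth $b\ge0$, supported in $(-0.6,-0.4)$, symmetric about $-\frac12$, with $\int b=2$. Define
$$m(s,t)=\sum_j\zeta(s-j)b(t-j),\qquad\mu(s,t)=2-m(s,t)+m(-t,-s),$$
$$\psi(s,t)=\int_{\lfloor s\rfloor}^t(t-\tau)\mu(s,\tau)\,d\tau,\qquad\omega(s,t)=\psi(-t,-s).$$

Consider $\varrho(t)=\int_0^t(t-\tau)(2-b(\tau))\,d\tau$. Since $\varrho'(-\frac12)=0$, this function is symmetric about $-\frac12$. It equals $t^2$ for $t\ge-0.4$, and it is at least $0.16-0.1$ on $[-0.5,-0.4]$. Thus it is positive except for double zeros at $-1$ and $0$.

If $s\in j+(-0.35,0.1)$, then $m(-t,-s)=0$ and $\lfloor s\rfloor\in\{j-1,j\}$. Consequently,
$$\psi(s,t)=\zeta(s-j)\varrho(t-j)+(1-\zeta(s-j))(t-\lfloor s\rfloor)^2.$$
This is smooth across $s=j$, because $\zeta=1$ on $[-\frac14,0]$. For all remaining $s$ we have $\mu\ge2$, so $\psi(s,\cdot)$ is positive except at $\lfloor s\rfloor$. Hence $\psi$ is smooth and nonnegative, with zero set $\bigcup\Gamma_j$. The reflection $(s,t)\mapsto(-t,-s)$ exchanges $\Gamma_j$ and $\Gamma'_{-j}$, which gives the corresponding statement for $\omega$.

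Finally, $\psi_{tt}+\omega_{ss}=4$. Put $\hat\varphi(s,t)=\int_0^s(s-\tau)\psi(\tau,t)\,d\tau$. Then $2s^2-\omega-\hat\varphi_{tt}$ is affine in $s$. Integrating it twice in $t$ from $0$ and adding the result to $\hat\varphi$ gives $\varphi^\circ$. □

**Lemma 8.** Let $k\ge1$ and $\Theta\ge1$. There are $R,\sigma>0$ and jets on a finite set $E$ in the interior of $\mathbb D(R)$ such that:

(a) any $k$ of these jets belong to a function that is strict on $\mathbb D(\Theta R)$;

(b) no $\sigma$-admissible function on $\mathbb D(R)$ has all these jets.

*Proof.* Put $N=k+1$, $R=2N+4$ and $E=\{L_0,\dots,L_N,T_1,\dots,T_{N+1}\}$. For constants $\lambda,\gamma>0$ chosen below, we prescribe the jets of $\varphi$ through those of $v=\varphi-\varphi^\circ$:
$$v(L_0)=\gamma,\qquad v(T_{N+1})=0,\qquad\nabla v(L_0)=\nabla v(T_{N+1})=0,$$
$$v(L_j)=v(T_j)=0,\qquad\nabla v(L_j)=(-\lambda,0),\qquad\nabla v(T_j)=(0,-\lambda)\qquad(1\le j\le N).$$

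(a) Any $k$ points of $E$ lie in $E_n=E\setminus\{L_n,T_n\}$ for some $n\in\{1,\dots,N\}$. Fix $n$. We first construct $\delta\in C^\infty(\mathbb R^2)$ such that
$$\delta_{ss}>0\ \text{ on }\bigcup\Gamma_j,\qquad\delta_{tt}<0\ \text{ on }\bigcup\Gamma'_j,\tag{3.3}$$
$$\delta=0\text{ on }E_n,\qquad\nabla\delta(L_0)=\nabla\delta(T_{N+1})=0,\qquad\delta_t(L_j)=\delta_s(T_j)=0\text{ for all }j.$$

Choose numbers $0<d_0<\dots<d_{n-1}$ and $d_n<\dots<d_N<0$. Set $\delta(C_j)=d_j$ for $0\le j\le N$, and
$$\delta(A_0)=\frac{d_0}{25},\qquad\delta(A_j)=\frac{d_{j-1}+d_j}{10}\quad(1\le j\le N),\qquad\delta(A_{N+1})=\frac{d_N}{25}.$$
Set $\delta=0$ on $E_n$ and at all other points $A_j,C_j$. Give $\delta$ a large positive value at each $L_j\notin E_n$, and a large negative value at each $T_j\notin E_n$. On each segment, interpolate the three assigned values by a quadratic. By (3.2), these quadratics are strictly convex on the $\Gamma_j$ and strictly concave on the $\Gamma'_j$. They have double zeros at $L_0$ and $T_{N+1}$.

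Near an intersection $(s_0,t_0)$, the two quadratics $p(s)$ and $q(t)$ have the common extension $p(s)+q(t)-p(s_0)$. Near any other point of a segment, use $p(s)$ or $q(t)$ itself. A partition of unity that retains these last extensions near every $L_j$ and $T_j$ gives $\delta$.

Next we adjust the slopes. Let $\theta\ge0$ be smooth, supported in $(-0.1,0.1)$, and equal to $1$ near $0$. For $\tau>0$, the convex function $k_\tau(s)=\sqrt{s^2+\tau^2}-\tau-s$ satisfies $k_\tau(0)=0$, $k_\tau'(0)=-1$ and $|k_\tau'|\le2$. Put
$$K_j=(k_\tau\theta)(s-j+\tfrac14)\,\theta(t-j),\qquad\widetilde K_j=-(k_\tau\theta)(j+\tfrac14-t)\,\theta(s-j).$$
These functions have pairwise disjoint supports, which lie near $L_j$ and $T_j$.

We have $(k_\tau\theta)''\ge2k_\tau'\theta'+k_\tau\theta''$. The right side is uniformly bounded and vanishes on a fixed neighborhood of $0$. It also tends to zero uniformly on $[0,\infty)$ as $\tau\to0$. So, up to an error $o(1)$, the negative part of $\partial_s^2K_j$ is bounded and supported in a fixed compact set to the left of $L_j$. On that set $\psi>0$. In addition, $\partial_t^2K_j$ is bounded and supported in a fixed compact set on which $\omega>0$. Therefore
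$$\partial_s^2K_j\ge-C\psi-o(1),\qquad|\partial_t^2K_j|\le C\omega,$$
with $C$ independent of $\tau$ and of $1\le j\le N$. By symmetry,
$$-\partial_t^2\widetilde K_j\ge-C\omega-o(1),\qquad|\partial_s^2\widetilde K_j|\le C\psi .$$

Fix $\lambda=1/(4C)$ and define
$$\varphi^{(n)}=\varphi^\circ+\varepsilon\delta+\sum_{1\le j\le N,\ j\ne n}\Big[(\lambda+\varepsilon\delta_s(L_j))K_j+(\lambda+\varepsilon\delta_t(T_j))\widetilde K_j\Big].$$
For small $\varepsilon>0$ the coefficients in the sum lie in $(0,2\lambda)$, and so
$$\mathcal L_1\varphi^{(n)}\ge\tfrac12\psi+\varepsilon\delta_{ss}-o(1),\qquad\mathcal L_2\varphi^{(n)}\ge\tfrac12\omega-\varepsilon\delta_{tt}-o(1).$$
By (3.3) and compactness, $\varphi^{(n)}$ is strict on $\mathbb D(\Theta R)$ if first $\varepsilon$ and then $\tau$ are chosen small. It has the prescribed jets on $E_n$, except for the value at $L_0$. To correct that value, add $\gamma\,\theta(s+\frac14)\theta(t)$, with $\gamma>0$ so small that all $N$ functions remain strict.

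(b) Suppose that $\varphi$ is $\sigma$-admissible and has all the jets. By Lemma 7, $v+\sigma s^2$ is convex on $\Gamma_0,\dots,\Gamma_N$, and $v-\sigma t^2$ is concave on $\Gamma'_1,\dots,\Gamma'_{N+1}$. The tangent lines at $L_0$ and $T_{N+1}$ give
$$v(C_0)\ge\gamma-O(\sigma),\qquad v(C_N)\le O(\sigma).$$
For $1\le j\le N$, formula (3.2) gives
$$v(C_{j-1})-O(\sigma)\le5v(A_j)\le v(C_j)+O(\sigma).$$
Thus $\gamma\le O(N\sigma)$, which is false for small $\sigma$. □

Suppose now that (C) fails. Then $d\ge2$, and $\partial_\eta^2b_\xi(\bar x)<0$ for some $\bar x\in\Omega$ and some $\eta\perp\xi$. The vectors $\eta$ and $B(\bar x)\xi$ are orthogonal for the inner product defined by $\nabla^2h(\bar x)$. The statements of Theorem 5 are unaffected by affine changes of variables, under which $\xi$ transforms as a gradient. They are also unaffected by adding an affine function to $h$. We may therefore assume
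$$\bar x=0,\qquad h(x)=\tfrac12|x|^2+O(|x|^3),\qquad\eta=e_1,\qquad\xi=e_2.$$

Let numerical subscripts on $h$, $u$ and $\tilde u$ denote partial derivatives, and let $\nu$ be the vector with entries $\nu_i=h_{12i}(0)$. Differentiating the inverse Hessian twice gives
$$4\kappa:=h_{1122}(0)-2|\nu|^2=-\partial_1^2b_{e_2}(0)>0.\tag{3.4}$$
The map
$$X(s,t)=se_1+te_2-st\,\nu$$
is affine in each variable separately. Inverting its first two coordinates near $0$ gives a smooth map $\pi(x)=(x_1,x_2)+O(|x|^2)$ with $\pi\circ X=\mathrm{id}$.

**Lemma 9.** In this situation there are a polynomial $u$ and an absolute constant $\Lambda\ge2$ with the following properties. For $r>0$, put
$$\mathcal E_r\varphi(x)=u(x)+\kappa r^4\varphi(\pi(x)/r),\qquad\mathcal T_rF(z)=\frac{(F-u)(X(rz))}{\kappa r^4},$$
and let $R,\sigma>0$.

(a) For all small $r$ and every $F\in\mathcal F_h$, the function $\mathcal T_rF$ is $\sigma$-admissible on $\mathbb D(R)$.

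(b) If $\varphi$ is strict on $\mathbb D(3\Lambda R)$, then for all small $r$ some $f\in\mathcal F_h$ coincides with $\mathcal E_r\varphi$ on $\{|x|\le2Rr\}$.

*Proof.* Let $P=\operatorname{diag}(p_1,\dots,p_d)=\operatorname{diag}(0,1,\frac12,\dots,\frac12)$. We take $u$ of degree at most four, with $u=\frac12\langle Px,x\rangle+O(|x|^3)$, and we write $\tilde u=h-u$. Choose the cubic part of $u$ so that, for all $i$,
$$u_{11i}(0)=0,\qquad\tilde u_{22i}(0)=0,\qquad u_{12i}(0)=p_i\nu_i.$$
These requirements are consistent because $p_1=0$ and $p_2=1$. Let $\alpha_i(x)$ and $\beta_i(x)$ be the linear parts at $0$ of $u_{1i}$ and $\tilde u_{2i}$. Choose the quartic part of $u$ so that
$$u_{11}=\sum_{i\ne1}\frac{\alpha_i^2}{p_i},\qquad\tilde u_{22}=\sum_{i\ne2}\frac{\beta_i^2}{1-p_i}+2\kappa x_1^2+o(|x|^2).\tag{3.5}$$
The only coefficient that is prescribed twice is $u_{1122}$. The two requirements are
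$$u_{1122}=2\langle P\nu,\nu\rangle,\qquad\tilde u_{1122}(0)=2\langle(I-P)\nu,\nu\rangle+4\kappa,$$
and they agree by (3.4).

(a) We have $X_s=e_1-t\nu$, $X_{ss}=0$ and $\alpha_i(X)=tp_i\nu_i+O(s^2+t^2)$. By (3.5),
$$\partial_s^2(u\circ X)=(1-2+1)\,t^2\langle P\nu,\nu\rangle+o(s^2+t^2)=o(s^2+t^2).$$
In the same way, $\partial_t^2(\tilde u\circ X)=2\kappa s^2+o(s^2+t^2)$. Now $F\circ X$ is convex in $s$, the function $(h-F)\circ X$ is convex in $t$, and $F-u=\tilde u-(h-F)$. This proves (a), with errors that do not depend on $F$.

(b) There is a convex function $\Phi$ on $\mathbb R^d$ with $1$-Lipschitz gradient such that
$$\Phi=\tfrac12\langle Px,x\rangle\ \text{ for }|x|\le1,\qquad\Phi=\tfrac14|x|^2\ \text{ for }|x|\ge\Lambda.$$
To see this, apply Theorem 3 to the jets of these two quadratics. Inequality (2.2) holds within each of the two sets. For $|x|\le1$ and $|y|\ge\Lambda$, it holds in both orders with a surplus of $\frac18|y|^2-O(|y|)$, which is positive when $\Lambda$ is large.

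Put $\rho=2Rr$ and $U=\mathcal E_r\varphi$. We claim that there is a fixed $\tau\in(0,1)$ such that, for all small $r$,
$$\nabla^2U\ge\tau P,\qquad\nabla^2(h-U)\ge\tau(I-P)\qquad\text{on }\{|x|\le\Lambda\rho\}.\tag{3.6}$$
On this ball, $\alpha_i,\beta_i=O(r)$ and $\pi(x)/r\in\mathbb D(3\Lambda R)$. Deleting the first row and column of $\nabla^2U-\tau P$ leaves $(1-\tau)\operatorname{diag}(p_i)_{i\ne1}+O(r)$, which is positive definite. The off-diagonal entries of the first row are $\alpha_i+O(r^2)$. By (3.5), the Schur complement is
$$\kappa r^2(\mathcal L_1\varphi)(\pi(x)/r)-\frac{\tau}{1-\tau}\sum_{i\ne1}\frac{\alpha_i^2}{p_i}+o(r^2).$$
For $\nabla^2(h-U)-\tau(I-P)$ we delete the second row and column instead, and the Schur complement is
$$\kappa r^2(\mathcal L_2\varphi)(\pi(x)/r)-\frac{\tau}{1-\tau}\sum_{i\ne2}\frac{\beta_i^2}{1-p_i}+o(r^2).$$
Since $\varphi$ is strict, both are positive when first $\tau$ and then $r$ are small. This proves (3.6).

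It remains to join $U$ to $h/2$. Write $\Phi_\rho(x)=\rho^2\Phi(x/\rho)$, and set
$$\Psi=\tau\Phi_\rho+(1-\tau)\Phi_{\Lambda\rho},\qquad Z=\tfrac12h-\tfrac14|x|^2,\qquad Y=U-\tfrac12\langle Px,x\rangle-Z.$$
On $\{|x|\le\Lambda^2\rho\}$, the derivatives of $Y$ and $Z$ of order $i\le2$ are $O(r^{3-i})$. Take a smooth $\chi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Define
$$f=\Psi+Z+\chi\big(x/(\Lambda\rho)\big)Y.$$
This function has a locally Lipschitz gradient and equals $U$ for $|x|\le\rho$. We check that $0\le\nabla^2f\le\nabla^2h$ almost everywhere.

- For $|x|\le\Lambda\rho$, we have $\nabla^2f=\nabla^2U+\tau(\nabla^2\Phi_\rho-P)$. The bounds follow from (3.6) and $0\le\nabla^2\Phi_\rho\le I$.
- For $\Lambda\rho\le|x|\le\Lambda^2\rho$, we have $\frac\tau2I\le\nabla^2\Psi\le(1-\frac\tau2)I$, while $\nabla^2f=\nabla^2\Psi+O(r)$ and $\nabla^2h=I+O(r)$.
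- For $|x|\ge\Lambda^2\rho$, we have $f=h/2$.

Hence $f\in\mathcal F_h$ for small $r$. □

*Proof of Theorem 5.* (1)⇒(2). For a finite family, (2.2) says that $\ell_j\le q_i$ for all $i,j$. Lemma 6 gives $F\in\mathcal F_h$ with $\ell_i\le F\le q_i$ for every $i$, and $F$ interpolates by (2.1). For an infinite family, each set $\{F\in\mathcal F_h:\ell_i\le F\le q_i\}$ is compact in the topology of pointwise convergence. These sets have the finite intersection property, so they have a common member.

(2)⇒(3). By Proposition 2, we may take $k=2$.

(2)⇒(4). The numbers $m_i$ are finite, and they satisfy $m_0=0$ and $m_i\ge m_j+c_{ji}$. So some $F\in\mathcal F_h$ has the jets $(x_i,m_i,g_i)$, and $w_0(F)=w_*$. Together with Theorem 4, this proves (4) and the attainment.

(3)⇒(1). Suppose that (C) fails, and let $k$ be given. Apply Lemma 8 with $\Theta=3\Lambda$. The jet of $\mathcal E_r\varphi$ at $X(rz)$ depends only on the jet of $\varphi$ at $z$. Hence the planar jets on $E$ determine jets on $X(rE)$. For small $r$, any $k$ of them are interpolable, by Lemmas 8(a) and 9(b). If some $F\in\mathcal F_h$ had all of them, then $\mathcal T_rF$ would have all the planar jets, because $\mathcal T_r\mathcal E_r\varphi=\varphi$. This contradicts Lemmas 8(b) and 9(a).

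(4)⇒(1). Suppose again that (C) fails. Take $R=2$ and
$$z_1=(1,0),\qquad z_2=(-1,0),\qquad z_3=(0,-1),\qquad z_4=(0,1),$$
with weights $\frac18,\frac18,\frac18,\frac58$ and mean $z_0=(0,\frac12)$. These points lie on the axes, so the points $x_i=X(rz_i)$ satisfy $x_0=\sum a_ix_i$. For $\sigma>0$, the function
$$\varphi^\sigma=\tfrac12s^2t^2+\sigma(s^2-t^2)$$
is strict everywhere. Let $f$ correspond to it by Lemma 9(b).

Let $F\in\mathcal F_h$ have the same gradients as $f$ at $x_0,\dots,x_4$, and put $\varphi=\mathcal T_rF$. For small $r$, this function is $\sigma$-admissible, and $\nabla\varphi(z_i)=O(\sigma)$. Up to errors $O(\sigma)$, concavity on the vertical axis and convexity on the horizontal axis give
$$\varphi(z_3)\ge\varphi(z_0),\qquad\varphi(z_4)\ge\varphi(z_0),\qquad\varphi(z_1)+\varphi(z_2)\ge2\varphi(0)\ge\varphi(z_3)+\varphi(z_4).$$
Since $\varphi^\sigma(z_i)=O(\sigma)$, there is an absolute constant $C$ such that
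$$w_0(F)\ge w_0(f)-C\sigma\kappa r^4.\tag{3.7}$$

Now take $i\in\{1,2\}$ and $j\in\{0,3,4\}$, and write $z_i=(s_i,0)$ and $z_j=(0,t_j)$. The polynomial
$$\delta=(s-s_i)^2-(t-t_j)^2-2t_js^2t+2s_it_j^{-2}st^2$$
has zero gradient at $z_i$ and $z_j$, and $\delta(z_j)-\delta(z_i)\ge1$. Also, $\delta_{ss}=2$ on $\{t=0\}$ and $\delta_{tt}=-2$ on $\{s=0\}$. Since $\mathcal L_1\varphi^\sigma\ge t^2$ and $\mathcal L_2\varphi^\sigma\ge s^2$, there is $\varepsilon>0$, independent of $\sigma$, $i$ and $j$, such that $\varphi^\sigma+\varepsilon\delta$ is strict on $\mathbb D(6\Lambda)$.

For small $r$, the corresponding member of $\mathcal F_h$ has the same gradients as $f$ at $x_i$ and $x_j$. Proposition 2, applied to that member, gives
$$c_{ji}\le f(x_i)-f(x_j)-\varepsilon\kappa r^4.$$
Every chain from $0$ to $1$ contains a step of this kind. Hence $m_1\le f(x_1)-f(x_0)-\varepsilon\kappa r^4$, and so $w_*\le w_0(f)-\frac18\varepsilon\kappa r^4$. If $\sigma<\varepsilon/(8C)$, this and (3.7) show that (4) fails. □

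Although (C) is a local condition, it severely restricts the domain. Let $\Delta_k$ be the open $k$-dimensional simplex, where $\Delta_0$ is a point.

**Theorem 10.** An open convex set $\Omega\subset\mathbb R^d$ carries a kernel with the properties in Theorem 5 if and only if it is affinely equivalent to
$$\Delta_k\times(0,\infty)^l\times\mathbb R^m\qquad\text{for some }k,l,m\ge0\text{ with }k+l+m=d.$$
In particular, a bounded set of this kind is a simplex.

*Proof.* Let $h$ satisfy (C), and let $\mathcal K$ be the cone of affine functions that are nonnegative on $\Omega$. Take $\ell,\ell'\in\mathcal K$. Put $\mu=\min(\ell,\ell')$, and let $\check\mu\ge0$ be the convex envelope of $\mu$ on $\Omega$.

For $t>0$, let $F_t$ be the function that Lemma 6 assigns to $h+t\ell$ and $h+t\ell'$. Then $(F_t-h)/t$ is concave. For every convex combination $x=\sum\lambda_iz_i$ of points of $\Omega$,
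$$h(x)+t\check\mu(x)\le F_t(x)\le\sum\lambda_i\big(h(z_i)+t\mu(z_i)\big).$$
Hence $(F_t-h)/t\to\check\mu$ pointwise as $t\to\infty$. So $\check\mu$ is both convex and concave, and it is the greatest affine minorant of $\ell$ and $\ell'$.

It follows that $\mathcal K-\mathcal K$, with the pointwise order on $\Omega$, is a finite-dimensional Archimedean vector lattice. By Yudin's theorem [18, Section II.3], the positive cone of such a lattice is generated by a basis, say $\ell_0,\dots,\ell_{k+l}$. After reordering and rescaling, $1=\ell_0+\dots+\ell_k$. Then $\ell_1,\dots,\ell_{k+l}$ can be completed to a system of affine coordinates. By separation, $\Omega$ is the interior of $\bigcap\{\ell_i\ge0\}$, which has the stated form.

Conversely, use coordinates $(x,y,z)$ on the product, and put $x_0=1-\sum_{i=1}^kx_i$. Let
$$h=\sum_{i=0}^kx_i\log x_i+\frac1d\Big(-\sum_{j=1}^l\log y_j+\sum_{j=1}^m\phi(z_j)\Big),\qquad\phi(s)=s\arctan s-\tfrac12\log(1+s^2).$$
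The entropy on $\Delta_k$, the function $-\log s$ and the function $\phi$ are kernels. For $\phi$, note that $\phi^*(p)=-\log\cos p$ for $|p|<\pi/2$, and $\phi^*=+\infty$ elsewhere. Hence $h$ is a kernel.

The matrix $B$ is block diagonal, with blocks $\operatorname{diag}(x)-xx^{\mathsf T}$, $d\,y_j^2$ and $d(1+z_j^2)$. Thus
$$\tfrac12\partial_\eta^2b_\xi=-\Big(\sum_{i\le k}\xi_i\eta_i\Big)^2+d\sum_{i>k}\xi_i^2\eta_i^2.$$
If $\xi\perp\eta$, then $\sum_{i\le k}\xi_i\eta_i=-\sum_{i>k}\xi_i\eta_i$, and the Cauchy–Schwarz inequality gives (C). □

**Corollary 11.** Let $d\ge2$.

(a) A strongly convex kernel on $\mathbb R^d$ has the properties in Theorem 5 if and only if it is a quadratic polynomial.

(b) Let $\phi$ be a kernel on an interval. Then $h(x)=\sum_{i=1}^d\phi(x_i)$ has these properties if and only if $1/\phi''$ is convex.

*Proof.* (a) A quadratic satisfies (C). Conversely, strong convexity makes $B$ bounded. Under (C), each $b_\xi$ is therefore constant on the hyperplanes orthogonal to $\xi$, say $b_\xi(x)=\beta_\xi(\langle\xi,x\rangle)$. For linearly independent $\xi$ and $\zeta$, the parallelogram law gives
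$$\beta_{\xi+\zeta}(s+t)+\beta_{\xi-\zeta}(s-t)=2\beta_\xi(s)+2\beta_\zeta(t).$$
Applying $\partial_s\partial_t$ shows that $\beta_{\xi+\zeta}''$ is constant. Being bounded, $\beta_{\xi+\zeta}$ is itself constant. Every nonzero vector has the form $\xi+\zeta$, so $B$ is constant.

(b) With $\beta=1/\phi''$, we have $\partial_\eta^2b_\xi=\sum\beta''(x_i)\xi_i^2\eta_i^2$. This proves sufficiency. For necessity, take $x=(s,\dots,s)$, $\xi=e_1+e_2$ and $\eta=e_1-e_2$. □

## 4. Examples and comparisons

**Example 12.** Let $d=1$ and $h=\frac M2x^2$. The functions considered in [21] extend affinely from the half-line to members of $\mathcal F_h$. The bound proved there and the bound $w$ in (3.1) are
$$w_1=\frac{\sum a_i^2(g_i-g_0)^2}{4M\big(\sum a_i^2+2\sum a_i^3+(\sum a_i^2)^2\big)^{1/2}},\qquad w=\frac1{2M}\sum a_i(g_i-g_0)^2.$$
Since $a_i\le(\sum a_j^2)^{1/2}$, we have $w_*\ge w\ge2w_1$. No bound that is valid on $\mathcal F_h$ and uses only the points, the weights and $g_0,\dots,g_n$ can exceed $w_*$.

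For instance, take $M=1$, $f(x)=x^2/4$, and the points $-3,1,2$ with equal weights. Then $w=\frac7{12}$, $w_*=\frac23$ and $w_0(f)=\frac76$. Another member of $\mathcal F_h$ has the same derivatives at $-3,0,1,2$ and has gap exactly $\frac23$.

**Example 13.** Burg's entropy $h(x)=-\sum\log x_l$ on $(0,\infty)^d$ satisfies (C) by Corollary 11(b). Here
$$Q(x,p)=\sum_{l=1}^d\big(-\log(1-x_lp_l)-x_lp_l\big),$$
with the value $+\infty$ if some $x_lp_l\ge1$. With this $Q$, the inequalities (2.2) are exact interpolation conditions, and $w_*$ is the optimal refinement.

Table 1 applies Theorem 10 and Corollary 11 to other common kernels.

**Table 1.** Number of points needed for exact interpolation conditions, for $d\ge2$.

| Kernel | Domain | Points needed |
|---|---|---|
| Positive definite quadratic | $\mathbb R^d$ | 2 (known [3, 19]) |
| $\sum x_i\log x_i$ | Orthant | 2 (known [5]) |
| Shannon entropy | Simplex | 2 |
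| $-\sum\log x_i$, or $-\sum x_i^\alpha$ with $0<\alpha<1$ | Orthant | 2 |
| $\sum\big(x_i\operatorname{arsinh}x_i-\sqrt{1+x_i^2}\big)$ | $\mathbb R^d$ | 2 |
| $\frac14\lvert x\rvert^4+\frac12\lvert x\rvert^2$ | $\mathbb R^d$ | Unbounded |
| Any kernel, such as the Fermi–Dirac entropy | Cube | Unbounded |
| Any kernel, such as $-\sqrt{1-\lvert x\rvert^2}$ | Ball | Unbounded |
| Any kernel, such as $\operatorname{tr}(X\log X)$ or $-\log\det X$ | Positive definite matrices of order at least 2 | Unbounded |

## 5. Conclusions

For the elementary classes generated by a kernel, a single curvature condition decides how far the method of abstract convexity reaches. When (C) holds, every inequality among values and gradients that is valid on $\mathcal F_h$ follows from comparing elementary majorants with affine minorants. The best gradient refinement of Jensen's inequality is then given by a longest path computation. When (C) fails, there are valid constraints on arbitrarily many points that do not follow from constraints on fewer points. This gives a precise form to the remark in [21] that favorable elementary classes are rare.

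The results concern exact interpolation in finite dimensions. We have not determined when tests on a bounded number of points guarantee interpolation in $\mathcal F_{Lh}$ for a fixed $L>1$. We have also not treated nonsmooth kernels, or elementary classes that are not affine perturbations of one function.

## References

1. O. Alvarez, J.-M. Lasry, P.-L. Lions, Convex viscosity solutions and state constraints, *J. Math. Pures Appl.*, **76** (1997), 265–288.
2. D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.*, **274** (2018), 3003–3032.
3. D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, *J. Math. Anal. Appl.*, **446** (2017), 1167–1173.
4. H. H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications, *Math. Oper. Res.*, **42** (2017), 330–348.
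5. R.-A. Dragomir, *Bregman gradient methods for relatively-smooth optimization*, Ph.D. thesis, Université Toulouse 1 Capitole, 2021.
6. R.-A. Dragomir, M. Even, H. Hendrikx, Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction, *Proc. Mach. Learn. Res.*, **139** (2021), 2815–2825.
7. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte, Optimal complexity and certification of Bregman first-order methods, *Math. Program.*, **194** (2022), 41–83.
8. M. K. Drake, Finiteness principles for smooth convex functions, 2024, arXiv:2402.16232.
9. Y. Drori, On the properties of convex functions over open sets, 2018, arXiv:1812.02419.
10. G. E. Ivanov, A criterion of smooth generating sets, *Sb. Math.*, **198** (2007), 343–368.
11. E. Laude, A. Themelis, P. Patrinos, Dualities for non-Euclidean smoothness and strong convexity under the light of generalized conjugacy, *SIAM J. Optim.*, **33** (2023), 2721–2749.
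12. G. Loeper, On the regularity of solutions of optimal transportation problems, *Acta Math.*, **202** (2009), 241–283.
13. H. Lu, R. M. Freund, Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM J. Optim.*, **28** (2018), 333–354.
14. X.-N. Ma, N. S. Trudinger, X.-J. Wang, Regularity of potential functions of the optimal transportation problem, *Arch. Ration. Mech. Anal.*, **177** (2005), 151–183.
15. R. T. Rockafellar, *Convex analysis*, Princeton University Press, 1970.
16. A. M. Rubinov, *Abstract convexity and global optimization*, Kluwer, 2000.
17. A. M. Rubinov, Z. Y. Wu, Optimality conditions in global optimization and their applications, *Math. Program.*, **120** (2009), 101–123.
18. H. H. Schaefer, *Banach lattices and positive operators*, Springer, 1974.
19. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307–345.
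20. A. Themelis, Z. Wang, On the natural domain of Bregman operators, 2025, arXiv:2506.00465.
21. R. Tinaztepe, G. Tinaztepe, A refinement of Jensen's inequality through abstract convexity, *AIMS Math.*, **11** (2026), 7543–7554. https://doi.org/10.3934/math.2026309
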